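\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\T}{{\mathsf{T}}}
\newcommand{\F}{{\mathrm{F}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ww}{\bm{w}}
\newcommand{\hh}{\bm{h}}
\newcommand{\mm}{\bm{m}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
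\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}

\begin{document}
\title{Diversity Suffices in Blind Deconvolution: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown filter $\ww\in\R^L$ is convolved with $N$ unknown inputs, each taken from its own known $K$-dimensional random subspace. A theorem of Ahmed and Demanet states that nuclear-norm minimization recovers the filter and the inputs if $\ww$ is $S$-sparse and $L\gtrsim K+S$, $N\gtrsim 1$, up to coherence and logarithmic factors.

We give a short proof of this theorem that uses no dual certificate. A deterministic lemma describes the descent directions of the nuclear norm in a weighted block norm, and one symmetrization shows that none of them lies in the null space of the measurements. The only results quoted are Gaussian concentration and Chevet's inequality.

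The argument also strengthens the theorem. Sparsity is not needed, and for bounded coherences it is enough that $L\gtrsim K+\log N$ and $N\gtrsim\log L$.
\end{abstract}

\section{Introduction}

This paper concerns the identification of a linear time-invariant system from its responses to several unknown inputs. The data are the circular convolutions
\begin{equation}\label{eq:model}
\yy_n=\ww*\xx_n,\qquad \xx_n=\bC_n\mm_n,\qquad \ww=\bB\hh,\qquad n=1,\dots,N.
\end{equation}
The $L\times K$ matrices $\bC_n$, where $K\le L$, and the $L\times L$ orthogonal matrix $\bB$ are known. The vectors $\hh\in\R^L$ and $\mm_n\in\R^K$ are to be found, up to a common scaling.

Ahmed and Demanet \cite{AD} gave a recovery guarantee for a convex relaxation of \eqref{eq:model} when the $\bC_n$ are Gaussian and $\hh$ is sparse. Their argument builds a dual certificate by a golfing scheme with dependent steps. It requires a random partition of the measurements, a restricted isometry theorem for the parts, and repeated use of matrix Bernstein inequalities while three coherence parameters are followed through the iteration.

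We work directly with the null space instead. The proof consists of three short lemmas and needs none of this machinery. It also covers dense filters, the case left open in \cite[Remark~1]{AD}.

\subsection{Notations}

Vectors and matrices are bold. We write $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_\F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Matrices carry the trace inner product. Vectors in $\R^L$ are indexed by the integers modulo $L$, so that $(\ww*\xx)[\ell]=\sum_r w[r]x[\ell-r]$, and $\bF$ is the unitary DFT matrix. The coordinates of $\R^{KN}$ form $N$ consecutive groups of size $K$, and $\bD_n$ is the orthogonal projector onto the $n$th group. A \emph{standard Gaussian} vector or matrix has independent $\mathrm{Normal}(0,1)$ entries. Logarithms are natural.

\subsection{Lifting and convex relaxation}

Stack the $\mm_n$ into $\mm\in\R^{KN}$ and put $\bX_0=\hh\mm^\T$. For $\bX=[\bX_1,\dots,\bX_N]$ with $\bX_n\in\R^{L\times K}$, define
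\[
\cA_n(\bX)=\sum_{k=1}^K(\bB\bX_n\bm{e}_k)*(\bC_n\bm{e}_k),
\]
where $\bm e_1,\dots,\bm e_K$ is the standard basis of $\R^K$. Then $\cA_n(\bX_0)=\yy_n$, and the relaxation is
\begin{equation}\label{eq:program}
\underset{\bX\in\R^{L\times KN}}{\text{minimize}}\quad\|\bX\|_*\qquad\text{subject to}\quad\cA_n(\bX)=\yy_n,\quad n=1,\dots,N.
\end{equation}
This is the program of \cite{AD}, where the same constraints are written in the Fourier domain as $(\bF\yy_n)[\ell]=\sqrt L\sum_k(\bF\bB\bX_n)[\ell,k]\,(\bF\bC_n)[\ell,k]$.

\subsection{Main results}

Throughout, $\hh$ and $\mm$ are fixed nonzero vectors, and the entries of $\bC_1,\dots,\bC_N$ are independent $\mathrm{Normal}(0,1/L)$ variables. Two coherences measure how unevenly energy is spread over frequencies and over inputs:
\[
\mu^2:=L\,\frac{\|\bF\ww\|_\infty^2}{\|\ww\|_2^2}\in[1,L],\qquad
\rho_0^2:=N\max_n\frac{\|\mm_n\|_2^2}{\|\mm\|_2^2}\in[1,N].
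\]

\begin{thm}\label{thm:main}
Let $C_0=2000$ and $t>0$. If
\begin{equation}\label{eq:hyp}
L\ge C_0\,\mu^2\,(K+\log N+t)\qquad\text{and}\qquad N\ge C_0\,\rho_0^2\,(1+\log L+t),
\end{equation}
then $\bX_0=\hh\mm^\T$ is the unique solution of \eqref{eq:program} with probability at least $1-e^{-t}$.
\end{thm}

The theorem of Ahmed and Demanet is a special case. It involves two more parameters. One is $\mu_{\max}^2=L\max_{\ell,r}|(\bF\bB)[\ell,r]|^2$. The other, $\mu_0^2$, is the maximum of $\mu^2$ and two quantities attached to their random partition; we only use that $\mu_0^2\ge\mu^2$. We take $LN\ge3$, since otherwise the hypotheses below are undefined or cannot hold.

\begin{cor}[{\cite[Theorem 1]{AD}}]\label{cor:AD}
Let $\hh$ be $S$-sparse, $\alpha_1=\log(K\log(LN))$ and $\alpha_2=\log(S\log(LN))$. Let $\beta\ge4$ and $C'_\beta=242\,C_0\beta$. If
\[
\max\big(\mu_0^2\alpha_1K,\ \mu_{\max}^2S\alpha_2\log^2S\big)\le\frac{L}{C'_\beta\,\alpha_1\log^2(LN)}
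\qquad\text{and}\qquad N\ge C'_\beta\,\rho_0^2\,\alpha_1\log(LN),
\]
then, with probability at least $1-(LN)^{-\beta}\ge1-(LN)^{4-\beta}$, the unique solution of \eqref{eq:program} is $\bX_0$. Factoring it gives $\ww$ and all the $\xx_n$ up to a common scaling.
\end{cor}

\begin{proof}
Put $\Lambda=\log(LN)>1$ and $t=\beta\Lambda$. Since $\alpha_1\ge\log\log3>1/11$, the hypotheses give $L\ge C_0\mu^2\cdot2\beta K\Lambda$ and $N\ge C_0\rho_0^2\cdot2\beta\Lambda$. As $K+\log N+t\le2\beta K\Lambda$ and $1+\log L+t\le2\beta\Lambda$, Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Application: Blind channel estimation}

In the communications setting of \cite{AD}, the $\mm_n$ are messages, the $\bC_n$ are random codes, and $\ww$ is a multipath channel with $S$ paths. Theorem~\ref{thm:main} removes the restriction on the number of paths. For bounded coherences, $K\gtrsim\log N$ and $N\gtrsim\log L$, it permits a constant code rate $K/L$. The frequency response of the channel may have zeros.

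\subsection{Related work}

Lifting was introduced into blind deconvolution by Ahmed, Recht and Romberg \cite{ARR}, who treated a single input with the golfing scheme of Gross \cite{Gross}. The conference note \cite{ACD} announced a guarantee for diverse inputs without a sparsity assumption. The full paper \cite{AD} describes that note as preliminary and assumes sparsity.\footnote{One step in the arXiv text of \cite{AD} needs repair. For unit $\hh,\mm$, its Lemma~1 treats $\hh\mm^\T+\bW$ as a subgradient of the nuclear norm whenever $\|\bW\|\le1$ and $\bW$ is orthogonal to the row-sparse part of the tangent space. This admits $\bW=\bm e_i\mm^\T$ with $i$ outside the support of $\hh$, for which $\|\hh\mm^\T+\bW\|=\sqrt2>1$. No lemma of \cite{AD} is used here.}

Cosse \cite{Cosse} handled dense filters with a Neumann-series certificate, under the conditions $L\gtrsim\mu^2K^{3/2}$ and $N\gtrsim\rho_0^2K^{1/2}$ up to logarithms. Ling and Strohmer \cite{LS} obtained nearly optimal sample sizes for a different method, linear least squares, which requires that $\bF\ww$ have no zero entry. Neither result implies Corollary~\ref{cor:AD}, and we know of no proof of it other than the argument in \cite{AD}.

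Our tools are standard. Recovery proofs through descent cones are developed in \cite{CRPW,Tropp}, and \cite{Fuchs} compares them with certificate proofs. Inequality \eqref{eq:descent} below is the usual subgradient inequality \cite{CR}. The $\ell_1$ norm of the measurements was used for rank-one sensing in \cite{CSV,CZ}, and norms weighted by row and column leverage appear in the certificate analysis of \cite{CBSW}. The proof of Lemma~\ref{lem:lower}, by symmetrization, contraction and concentration, follows Plan and Vershynin \cite[Lemma~2.1]{PV}.

Closest in spirit is the work of Krahmer and St\"oger \cite{KS} on the single-input problem. They show that the measurements can be badly conditioned on the descent cone with respect to the Frobenius norm. They also obtain error bounds, for noise that is not too small, from a descent cone analysis that involves the unweighted sum of the row norms in the Fourier domain. What we add is the choice of weights \eqref{eq:weights} and Lemma~\ref{lem:opt}. With them one estimate covers the whole descent cone and gives exact recovery.

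\section{Proof of Theorem \ref{thm:main}}

The substitution $\bX\mapsto\bB\bX$ preserves the nuclear norm, and the problem is invariant under scaling. We may therefore assume that
\[
\bB=\bI,\qquad\|\ww\|_2=\|\mm\|_2=1,\qquad\bX_0=\ww\mm^\T.
\]

\subsection{Linear measurements on blocks}

For integers $0\le j\le L/2$, let $\bP_j$ be the orthogonal projector that keeps the frequencies $\pm j$. These are real circulant matrices of rank one or two. They sum to $\bI$, and there are at most $L$ of them. The \emph{blocks} of a matrix $\bZ\in\R^{L\times KN}$ are
\[
\bZ_{j,n}:=\bP_j\bZ\bD_n .
\]
They are the components of $\bZ$ in an orthogonal decomposition of $\R^{L\times KN}$.

Let $\bG$ be the matrix whose row $r$ is row $-r$ of $\sqrt L\,[\bC_1,\dots,\bC_N]$. It is standard Gaussian, so its blocks $\bG_{j,n}$ are independent, and each has the same law as its negative. Since $\bP_j$ commutes with convolution, $(\bP_j(\bm z*\bm c))[0]=\sum_r(\bP_j\bm z)[r]\,c[-r]$. Summing over the columns in group $n$ gives $\sqrt L\,(\bP_j\cA_n(\bZ))[0]=\ip{\bG}{\bZ_{j,n}}$. Hence
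\begin{equation}\label{eq:null}
\cA_n(\bZ)=\bm0\ \text{ for all }n\quad\Longrightarrow\quad\ip{\bG}{\bZ_{j,n}}=0\ \text{ for all }j,n .
\end{equation}

\subsection{Coherence}

The coherences enter only through the positive weights
\begin{equation}\label{eq:weights}
u_j:=\max\{\|\bP_j\ww\|_2,\,L^{-1/2}\},\qquad v_n:=\max\{\|\bD_n\mm\|_2,\,N^{-1/2}\}.
\end{equation}
Set $\bU=\sum_ju_j\bP_j$ and $\bV=\sum_nv_n\bD_n$. Then $\|\bU\|,\|\bV\|\le1$ and
\begin{equation}\label{eq:UV}
\|\bU\|^2\le\frac{2\mu^2}{L},\qquad\|\bV\|^2\le\frac{\rho_0^2}{N},\qquad\|\bU\|_\F^2\le3,\qquad\|\bV\|_\F^2\le2K .
\end{equation}
The last two bounds follow from $u_j^2\le\|\bP_j\ww\|_2^2+1/L$ and $v_n^2\le\|\bD_n\mm\|_2^2+1/N$.

\subsection{Optimality condition}

For $\bM\in\R^{L\times KN}$, define
\[
\Phi(\bM):=\max_j\|\bP_j\bM\bV\mm\|_2+\max_n\|\bD_n\bM^\T\bU\ww\|_2+2\|\bU\bM\bV\|,
\]
and let $\cK$ be the compact set
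\[
\cK:=\Big\{\bY\in\R^{L\times KN}\ :\ \sum_{j,n}\|\bY_{j,n}\|_\F=1,\quad\ip{\bM}{\bY}\le\Phi(\bM)\ \text{ for all }\bM\Big\}.
\]
The next lemma places every descent direction, once weighted and normalized, in $\cK$. In particular $\cK$ is nonempty, as the choice $\bZ=-\bX_0$ shows.

\begin{lem}[Optimality condition]\label{lem:opt}
If $\bZ\ne\bm0$ and $\|\bX_0+\bZ\|_*\le1$, then a positive multiple of $\bU\bZ\bV$ lies in $\cK$. Consequently, $\bX_0$ is the unique solution of \eqref{eq:program} whenever
\[
f(\bG):=\min_{\bY\in\cK}\ \sum_{j,n}|\ip{\bG}{\bY_{j,n}}|\ >\ 0 .
\]
\end{lem}

\begin{proof}
The blocks of $\bU\bZ\bV$ are $u_jv_n\bZ_{j,n}$. Put $s=\sum_{j,n}u_jv_n\|\bZ_{j,n}\|_\F>0$ and $\tau=\ww^\T\bZ\mm$. We have $\bP_j\bZ\mm=\sum_n\bZ_{j,n}\bD_n\mm$ and $\bD_n\bZ^\T\ww=\sum_j\bZ_{j,n}^\T\bP_j\ww$, so the triangle inequality and \eqref{eq:weights} give
\begin{equation}\label{eq:marginals}
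\sum_ju_j\|\bP_j\bZ\mm\|_2\le s,\qquad
\sum_nv_n\|\bD_n\bZ^\T\ww\|_2\le s,\qquad
|\tau|\le\sum_j\|\bP_j\ww\|_2\|\bP_j\bZ\mm\|_2\le s .
\end{equation}

Let $\bW=(\bI-\ww\ww^\T)\bZ(\bI-\mm\mm^\T)$, and let $\bm E$ be obtained from $\bW$ by replacing its nonzero singular values with ones. Since $\bm E\mm=\bm0$ and $\bm E^\T\ww=\bm0$, we have $\|\bX_0+\bm E\|=1$. Therefore
\begin{equation}\label{eq:descent}
1\ge\|\bX_0+\bZ\|_*\ge\ip{\bX_0+\bm E}{\bX_0+\bZ}=1+\tau+\|\bW\|_* .
\end{equation}
It follows that $\|\bW-\tau\bX_0\|_*\le2|\tau|\le2s$.

Now write $\bZ=\bZ\mm\mm^\T+\ww\ww^\T\bZ+(\bW-\tau\bX_0)$. For every $\bM$, this gives
\begin{align*}
\ip{\bM}{\bU\bZ\bV}
={}&\sum_ju_j\ip{\bP_j\bM\bV\mm}{\bP_j\bZ\mm}+\sum_nv_n\ip{\bD_n\bM^\T\bU\ww}{\bD_n\bZ^\T\ww}\\
&+\ip{\bU\bM\bV}{\bW-\tau\bX_0}\ \le\ s\,\Phi(\bM),
\end{align*}
by \eqref{eq:marginals} and the duality of the operator and nuclear norms. Thus $\bU\bZ\bV/s\in\cK$.

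If $\bX_0$ is not the unique solution of \eqref{eq:program}, then some such $\bZ$ satisfies $\cA_n(\bZ)=\bm0$ for all $n$. By \eqref{eq:null}, the choice $\bY=\bU\bZ\bV/s$ then shows that $f(\bG)=0$.
\end{proof}

\subsection{Concentration inequalities}

We quote two classical facts about a standard Gaussian matrix $\bG$.

\begin{prop}[{Gaussian concentration \cite[Theorem 5.6]{BLM}}]\label{prop:conc}
If a real function $f$ is $\sigma$-Lipschitz for the Frobenius norm and $t>0$, then $f(\bG)\ge\E f(\bG)-\sigma\sqrt{2t}$ with probability at least $1-e^{-t}$.
\end{prop}

\begin{prop}[{Chevet--Gordon; see \cite[Proposition 10.1]{HMT}}]\label{prop:chevet}
For any fixed real matrices $\bU,\bV$ of compatible sizes, $\E\|\bU\bG\bV\|\le\|\bU\|\,\|\bV\|_\F+\|\bU\|_\F\,\|\bV\|$.
\end{prop}

\subsection{Key lemmas}

The following two estimates are proved in Section~\ref{sec:key}.

\begin{lem}\label{lem:lower}
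With probability at least $1-e^{-t}$,
\[
f(\bG)\ge\sqrt{2/\pi}-2\E\Phi(\bG)-3(\|\bU\|+\|\bV\|)\sqrt t .
\]
\end{lem}

\begin{lem}\label{lem:width}
$\E\Phi(\bG)\le5\|\bU\|\sqrt{K+\log N}+6\|\bV\|\sqrt{1+\log L}$.
\end{lem}

Together with \eqref{eq:UV} and \eqref{eq:hyp}, they show that with probability at least $1-e^{-t}$,
\begin{align*}
f(\bG)&\ge\sqrt{2/\pi}-13\|\bU\|\sqrt{K+\log N+t}-15\|\bV\|\sqrt{1+\log L+t}\\
&\ge\sqrt{2/\pi}-\frac{13\sqrt2+15}{\sqrt{2000}}>0.79-0.75>0 .
\end{align*}
Lemma~\ref{lem:opt} now yields Theorem~\ref{thm:main}.\qed

\begin{remark}
Uniqueness persists if \eqref{eq:program} is posed over complex matrices. With the normalization above, let $\bX$ be complex and feasible with $\|\bX\|_*\le1$. Its real part is feasible and has nuclear norm at most one, so it equals $\bX_0$. Then $1\ge\|\bX\|_\F^2=1+\|\operatorname{Im}\bX\|_\F^2$, and $\bX=\bX_0$.
\end{remark}

\section{Proofs of the Key Lemmas}\label{sec:key}

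\subsection{Proof of Lemma \ref{lem:lower}}

\begin{proof}
We bound the mean of $f$ and then its Lipschitz constant. Write $i=(j,n)$ and $\xi_i(\bY)=\ip{\bG}{\bY_i}=\ip{\bG_i}{\bY}$. This variable is $\mathrm{Normal}(0,\|\bY_i\|_\F^2)$, so $\sum_i\E|\xi_i(\bY)|=\sqrt{2/\pi}$ for every $\bY\in\cK$. Define $\xi_i'$ in the same way from an independent copy $\bG'$ of $\bG$, and let $\varepsilon_i$ be independent uniform signs, independent of both matrices. With all maxima taken over $\bY\in\cK$,
\begin{align*}
\sqrt{2/\pi}-\E f(\bG)
&\le\E\max\sum_i\big(|\xi_i'|-|\xi_i|\big)
=\E\max\sum_i\varepsilon_i\big(|\xi_i'|-|\xi_i|\big)
\le2\E\max\sum_i\varepsilon_i|\xi_i|\\
&\le2\E\max\sum_i\varepsilon_i\xi_i
=2\E\max\ip{\bG}{\bY}
\le2\E\Phi(\bG).
\end{align*}
The first line uses Jensen's inequality and the fact that exchanging any of the pairs $\bG_i,\bG_i'$ preserves the joint law. The equality in the second line holds because $\sum_i\varepsilon_i\bG_i$ has the law of $\bG$, and the last inequality comes from the definition of $\cK$.

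The step between the two lines is the contraction principle \cite[Theorem~4.12]{LT}. To verify it, remove the absolute values one index $i$ at a time, conditioning on everything except $\varepsilon_i$. If $\varphi(\bY)$ is the sum of the other terms, then
\begin{align*}
\max(\varphi+|\xi_i|)+\max(\varphi-|\xi_i|)
&\le\max_{\bY,\bY'\in\cK}\big[\varphi(\bY)+\varphi(\bY')+|\xi_i(\bY)-\xi_i(\bY')|\big]\\
&=\max(\varphi+\xi_i)+\max(\varphi-\xi_i),
\end{align*}
where the equality holds by the symmetry between $\bY$ and $\bY'$.

Next, let $\sigma=2(\|\bU\|+\|\bV\|)$. Since $\|\bU\|,\|\bV\|\le1$, we have $\Phi(\bM)\le\sigma\|\bM\|_\F$ for all $\bM$. Taking $\bM=\bY$ in the definition of $\cK$ gives $\|\bY\|_\F\le\sigma$ on $\cK$. By the Cauchy--Schwarz inequality, any two matrices $\bM,\bM'$ satisfy
\[
|f(\bM)-f(\bM')|\le\max_{\bY\in\cK}\sum_i\|(\bM-\bM')_i\|_\F\|\bY_i\|_\F\le\sigma\|\bM-\bM'\|_\F .
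\]
The lemma follows from Proposition~\ref{prop:conc}, because $2\sqrt2\le3$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:width}}

\begin{proof}
If $\bm g_1,\dots,\bm g_p$ are standard Gaussian vectors of dimension at most $d$, then $\E\exp(\|\bm g_i\|_2^2/4)\le2^{d/2}$. Jensen's inequality gives $\exp\big((\E\max_i\|\bm g_i\|_2)^2/4\big)\le p\,2^{d/2}$, and so
\begin{equation}\label{eq:max}
\E\max_i\|\bm g_i\|_2\le2\sqrt{d/2+\log p}.
\end{equation}
The vector $\bG\bV\mm$ is a standard Gaussian vector multiplied by $\|\bV\mm\|_2\le\|\bV\|$. Likewise, $\bG^\T\bU\ww$ is a standard Gaussian vector multiplied by $\|\bU\ww\|_2\le\|\bU\|$. Apply \eqref{eq:max} to the first term of $\Phi(\bG)$ with $d=2$, $p\le L$, and to the second with $d=K$, $p=N$. Bounding the third term by Proposition~\ref{prop:chevet} and \eqref{eq:UV}, we obtain
\[
\E\Phi(\bG)\le2\|\bV\|\sqrt{1+\log L}+2\|\bU\|\sqrt{K+\log N}+2\sqrt{2K}\,\|\bU\|+2\sqrt3\,\|\bV\| .
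\]
The claim follows since $2+2\sqrt2\le5$ and $2+2\sqrt3\le6$.
\end{proof}

\end{document}
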